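\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathbf{d}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\intr}{int}
\DeclareMathOperator{\im}{im}

\title{\LARGE\bf On the limits of unifying control barrier and Lyapunov functions:\\ a sharp dimension threshold for linear systems with convex safe sets}
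\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Safety filters leave a stabilizing controller in charge deep inside the safe set and override it closer to the boundary. We show that this architecture can make convergence impossible for linear systems with unconstrained inputs and compact, convex, strictly controlled invariant safe sets, although such sets always admit a continuous safe stabilizer. For every controllable single-input system with $n\geq3$ states, every continuous globally stabilizing controller and every $\theta\in(1/3,1)$, we construct a safe set $\cC$ with the following property. If the controller is used on $\theta\cC$, then all safe trajectories from an open set stay away from the origin, whatever inputs are applied elsewhere. Similarly, for every convex control Lyapunov function (CLF) of such a system there are $\theta<1$ and one safe set that defeat all controllers that do not increase the CLF on $\theta\cC$. For $n\geq4$ one can take $\theta=3/4$, whereas no symmetric safe set does this for $\theta<1/5$. We then prove that a continuous Sontag-type formula that turns every convex CLF and concave control barrier function of every linear system with $n$ states and $m$ inputs into a stabilizer on the whole safe set exists if and only if $m=n$ or $n\leq2$. The obstruction also occurs for suitable small safe sets in a three-dimensional tumor model.
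\end{abstract}

\section{Introduction}
A control Lyapunov function (CLF) certifies that a system can be stabilized \cite{artstein}, and Sontag's formula turns the certificate into a feedback \cite{sontag}. The formula is universal: one expression in the Lie derivatives of the CLF at the current state works for all systems. A control barrier function (CBF) plays the same role for safety, with a quadratic program (QP) in place of the formula \cite{ames}. One would like to have an equally universal way of using both certificates at once.

The CLF-CBF-QP of \cite{ames} relaxes the CLF inequality, and its modifications in \cite{jankovic,tan} restore local asymptotic stability. Van Gemert, Lazar and Weiland \cite{source} instead pass Sontag's formula through a weighted CBF-QP. They take the CLF convex and the CBF concave, and they estimate the domain of attraction by the part of the safe set that lies below the first level of the CLF at which the two inequalities conflict. The closed-form controllers of \cite{ongcortes,wang,ongcohen} assume that no conflict occurs. This assumption is called compatibility or control sharing. The existence of a strictly compatible pair is equivalent to that of a single combined certificate \cite{quartz}. For convex functions and linear systems, control sharing is automatic in the plane and can fail in higher dimensions \cite{sharing}.

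A conflict forces the CLF to increase for a while, which by itself does not prevent convergence. The known failures of convergence are of two kinds. First, specific QP controllers can have undesired equilibria, limit cycles or unbounded trajectories \cite{reis,tan,mestres}, and their domains of attraction have been studied for planar linear systems \cite{kiss}. These results leave open that a better controller avoids the problem. Second, topology can exclude all continuous feedbacks \cite{braun,kvalheim,desa}. For a linear system with a compact, convex, strictly controlled invariant safe set there is no such obstruction, since a continuous safe stabilizer always exists. The convex setting of \cite{source} is therefore the natural place to look for a formula that attracts the whole safe set without assuming control sharing.

In this paper we determine exactly when such a formula exists for linear systems: the system must be fully actuated or have at most two states (Theorem~\ref{thm:formula}). For controllable single-input systems with at least three states we prove considerably more (Theorem~\ref{thm:main}). Every continuous globally stabilizing controller has a convex safe set $\cC$ on which no safety mechanism preserves convergence if it is inactive on $\theta\cC$, where $\theta\in(1/3,1)$ is prescribed. The mechanism may be discontinuous, dynamic or predictive, and it may know the model and the safe set exactly. Retuning the controller to the safe set does not help either, as long as it has to respect a given convex CLF away from the boundary. In the other direction, for symmetric safe sets a convex CLF can always be respected on $\theta\cC$ if $\theta<1/5$, in every dimension (Theorem~\ref{thm:fifth}).

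Our safe sets are built from the null controllable region of an unstable oscillator \cite{hulinqiu} and are smoothed by the Euler approximation technique of \cite{blanchini}. The new step is to show that every stabilizing controller feeds energy into this oscillator. The argument is robust, which allows us to apply it to the nonlinear tumor model studied in \cite{source}.

\section{Preliminaries}
We write $e_i$ for the standard basis vectors and $\|\cdot\|_2$ for the Euclidean norm. The gauge of a compact convex set $\cS$ with $0\in\intr\cS$ is $\|x\|_\cS:=\min\{s\geq0:x\in s\cS\}$. The set is symmetric if $\cS=-\cS$. Consider the system
\begin{equation}\label{eq:sys}
\dot x=f(x)+g(x)u,\qquad x\in\R^n,\ u\in\R^m .
\end{equation}
Except in Section~\ref{sec:tumor}, $f(x)=Ax$ and $g(x)=B$, where $B$ has rank $m\geq1$. Inputs are unconstrained. A trajectory is a solution of \eqref{eq:sys} for a locally integrable input. For a function $V$ we put $L_fV:=\nabla V^\top f$ and $L_gV:=\nabla V^\top g$.

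\begin{definition}
A \emph{convex CLF} is a convex, positive definite $C^1$ function $W:\R^n\to\R$, smooth away from the origin, that has the small control property \cite{sontag} and satisfies
\[
x\neq0,\ L_gW(x)=0\ \Longrightarrow\ L_fW(x)<0 .
\]
\end{definition}

With $a=L_fW$, $b=L_gW$ and $\gamma>0$, Sontag's formula is
\begin{equation}\label{eq:sontag}
u_{son}=-\frac{a+\sqrt{a^2+\gamma\|b\|_2^4}}{\|b\|_2^2}\,b^\top ,
\end{equation}
with $u_{son}=0$ if $b=0$. It is smooth in $(a,b)$ wherever $b\neq0$ or $a<0$. It defines a continuous feedback under which $W$ strictly decreases \cite{sontag}. In \cite{source} the gain $\gamma$ multiplies the square root. For $\gamma\neq1$ that variant is unbounded near nonzero states with $b=0$, so we use \eqref{eq:sontag}. Theorem~\ref{thm:main}(ii) covers both variants.

\begin{definition}
A \emph{concave CBF} is a smooth concave function $h:\R^n\to\R$ with $h(0)>0$, such that $\cC:=\{h\geq0\}$ is compact and
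\[
x\in\partial\cC,\ L_gh(x)=0\ \Longrightarrow\ L_fh(x)>0 .
\]
We call $\cC$ a \emph{safe set}. It is a \emph{polynomial safe set} if one can take $h=1-p$ with $p$ a convex homogeneous polynomial of even degree.
\end{definition}

Polynomial safe sets are symmetric. By convexity,
\begin{equation}\label{eq:radial}
\nabla W(x)^\top x>0\ \ (x\neq0),\quad \nabla h(x)^\top x<0\ \ (x\in\partial\cC).
\end{equation}

\begin{definition}
A continuous feedback $k:\cC\to\R^m$ is a \emph{safe stabilizer} if $L_fh+L_gh\,k\geq0$ on $\partial\cC$, and the origin is a stable equilibrium that attracts all closed-loop solutions in $\cC$.
\end{definition}

\begin{proposition}[cf.\ \cite{blanchini}]\label{prop:gauge}
For every safe set $\cC$, the function $\|x\|_\cC^2$ is a convex CLF, and Sontag's formula for it is a safe stabilizer.
\end{proposition}

\begin{proof}
By \eqref{eq:radial} the gauge is smooth away from the origin, and on $\partial\cC$ its gradient is a positive multiple of $-\nabla h$. The CLF implication thus holds on $\partial\cC$, and by homogeneity everywhere. The feedback \eqref{eq:sontag} is positively homogeneous of degree one, hence continuous at the origin, and it decreases the gauge.
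\end{proof}

\subsection{CBF-QP and local rules}
A \emph{nominal controller} is a continuous feedback $k:\R^n\to\R^m$ for which the origin is asymptotically stable and is the only equilibrium. Every continuous globally stabilizing feedback is of this kind. Given a continuous, strictly increasing $\alpha_h$ with $\alpha_h(0)=0$, the CBF-QP \cite{ames} is
\begin{equation}\label{eq:qp}
\begin{aligned}
\min_u\quad&\|u-k(x)\|_2^2\\
\text{s.t.}\quad&L_fh(x)+L_gh(x)u\geq-\alpha_h(h(x)).
\end{aligned}
\end{equation}
The controller of \cite{source} takes Sontag's formula for $k$ and weights the cost by $L_gW^\top L_gW$. Like \eqref{eq:qp}, it returns $k(x)$ whenever $k(x)$ satisfies the constraint. All these controllers use $h$ only near the current state.

\begin{definition}
A \emph{local rule} for $(A,B)$ assigns a safe stabilizer $k_h$ to every concave CBF $h$, in such a way that $k_h(x)=k_{\tilde h}(x)$ whenever $h=\tilde h$ near $x$.
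\end{definition}

A local rule may use the model, a fixed CLF, the state and all derivatives of $h$ at the state. A formula in the sense of Sontag uses only
\[
\dd(x):=(W,L_fW,L_gW,h,L_fh,L_gh)(x).
\]

\begin{definition}
A \emph{universal formula} for $(n,m)$ is a function $\Phi$ such that $\Phi(\dd(x))$ is a safe stabilizer for every linear system with $n$ states and $m$ inputs, every convex CLF and every concave CBF. It need only be defined at the values $\dd(x)$, $x\in\cC$, that occur in this way, and it must be continuous at those with $W>0$.
\end{definition}

For a safe set $\cC$ and $\theta\in(0,1)$, let $\varphi$ be smooth, convex and nondecreasing, with $\varphi=0$ near $[0,\theta]$ and $\varphi(1)=1$. Then
\begin{equation}\label{eq:plateau}
h_{\cC,\theta}(x):=1-\varphi(\|x\|_\cC)
\end{equation}
is a concave CBF with safe set $\cC$, and it equals $1$ near $\theta\cC$.

\subsection{Motivating example and problem statement}
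Take the triple integrator $z^{(3)}=u$ and confine the quantity $w=\ddot z-2\eps\omega\dot z+\omega^2z$ to a narrow band around zero. Then $z$ is an unstable oscillator driven by $w$. Oscillations of moderate amplitude can be damped by moving $w$ across the band at the right moments. However, the function $E=\frac12(\dot z^2+\omega^2z^2)-wz$ satisfies
\[
\dot E=2\eps\omega\dot z^2-z\dot w .
\]
On the edges of the band $\dot w=0$. Inside the band, and for small $\omega$, the system is almost at rest and $\dot w\approx u$. A stabilizing controller then chooses $u$ with the sign of $-z$. So $E$ should grow both on the edges and between them. The next section turns this heuristic into a proof.

\emph{Problem statement:} Decide for which dimensions local rules and universal formulas exist, and how far into the safe set a safety mechanism must reach in order to preserve convergence.

\section{Main results}
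We first construct the safe sets. Let $m=1$, $n\geq3$, and let $(A,B)$ be controllable. After a linear change of coordinates and a linear feedback, neither of which affects our statements, we may assume
\begin{equation}\label{eq:chain}
\dot x_1=x_2,\quad\dots,\quad\dot x_{n-1}=x_n,\quad\dot x_n=u .
\end{equation}

\begin{lemma}\label{lem:sign}
For \eqref{eq:chain} and $z\neq0$, every nominal controller satisfies $z\,k(ze_1)<0$. Every convex CLF satisfies $z\,\partial_1W(ze_1)>0$ and $z\,\partial_nW(ze_1)>0$.
\end{lemma}

\begin{proof}
An isolated asymptotically stable equilibrium has index $(-1)^n$ \cite{kz}, \cite[Ch.~11]{coron}. Hence the field $(x_2,\dots,x_n,k(x))$ has degree $(-1)^n$ on the sphere of any radius $z>0$. Let $\hat k$ be the affine function with $\hat k(\pm z)=k(\pm ze_1)$. The straight-line homotopy to $(x_2,\dots,x_n,\hat k(x_1))$ has no zero on that sphere. This affine field has nonzero degree only if $\hat k$ changes sign on $[-z,z]$, and its degree is then $(-1)^{n-1}$ times the sign of the slope. So $k(ze_1)<0<k(-ze_1)$.

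The inequality for $\partial_1W$ is \eqref{eq:radial}. The one for $\partial_nW$ follows by taking $k=u_{son}$, since $\dot W=\partial_nW\,u_{son}<0$ at $ze_1$.
\end{proof}

The construction has three positive parameters $\Lambda$, $\eps$ and $\omega$, which will be fixed in this order. Put $z=x_1$ and $\tau=\omega t$, and write $D$ or a prime for $d/d\tau$. Then $D^jz=\omega^{-j}x_{j+1}$ for $j<n$, and $D^nz=\omega^{-n}u$. With $q(s)=(s+\Lambda)^{n-3}$, define
\begin{align*}
y_1&=q(D)z, & y_2&=(D-\eps)y_1,\\
\sigma&=\tfrac{2}{\pi\eps}\big((D-\eps)^2+1\big)z, & w&=q(D)\sigma,
\end{align*}
and $\xi=(\sigma,D\sigma,\dots,D^{n-4}\sigma)$, which is absent if $n=3$. The polynomials $q$ and $(s-\eps)^2+1$ are coprime. Therefore $(y,\xi,w)$ is an invertible linear function of $\zeta=(z,\dots,D^{n-1}z)$, and this function does not depend on $\omega$. The dynamics become
\begin{align}
y'&=My+Gw,\qquad \xi'=F\xi+Hw,\label{eq:osc}\\
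\tfrac{\pi\eps}{2}w'&=\omega^{-n}u+\ell(\zeta),\label{eq:w}
\end{align}
where
\[
M=\begin{bmatrix}\eps&1\\-1&\eps\end{bmatrix},\qquad G=\frac{\pi\eps}{2}\begin{bmatrix}0\\1\end{bmatrix}.
\]
Here $F$ is Hurwitz, $F$ and $H$ depend only on $q$, and the linear form $\ell$ does not depend on $\omega$. We use polar coordinates $y=r(\cos\phi,-\sin\phi)$.

For $\nu\geq0$ consider the null controllable region \cite{hulinqiu}
\[
\cR_\nu:=\Big\{-\int_0^\infty e^{-(M+\nu I)s}Gw(s)\,ds:\ |w(s)|\leq1\Big\},
\]
and let $\cR:=\cR_0$. This set is compact, convex and symmetric. Its support function in the direction $(\cos\phi,-\sin\phi)$ is
\begin{equation}\label{eq:support}
\frac{\pi\eps}{2}\int_0^\infty e^{-(\eps+\nu)s}|\sin(\phi+s)|\,ds ,
\end{equation}
and it is attained only by $w(s)=\sign\sin(\phi+s)$. Hence $\cR_\nu\subseteq\cR$ and $\cR_\nu\to\cR$ as $\nu\to0$. Since $|\sin|$ has mean $2/\pi$, the set $\cR$ tends to the unit disc as $\eps\to0$.

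Let $\cE$ be a sublevel set of a quadratic Lyapunov function for $F$. We take it so large that this function strictly decreases along \eqref{eq:osc} whenever $\xi\notin\intr\frac14\cE$ and $|w|\leq1$. Define
\[
\cB:=\cR\times\cE\times[-1,1].
\]
The map $\zeta\mapsto(y,\eps\xi,\eps w)$ is polynomial in $\eps$ and is invertible also at $\eps=0$. There, $(y,0,0)$ corresponds to a solution of $z''+z=0$. Thus, uniformly on $\cB$ as $\eps\to0$,
\begin{equation}\label{eq:phase}
(z,z')=\frac{r}{|q(i)|}\big(\cos(\phi-\beta),-\sin(\phi-\beta)\big)+O(\eps),
\end{equation}
where $\beta:=\arg q(i)=(n-3)\arctan(1/\Lambda)$. For fixed $\eps$, uniformly on $\cB$ as $\omega\to0$,
\begin{equation}\label{eq:slow}
x=ze_1+\omega z'e_2+O(\omega^2).
\end{equation}

\begin{lemma}\label{lem:set}
For every $\lambda\in(0,1)$ there is a set $\cC$ with $\lambda\cB\subseteq\cC\subseteq\cB$ that is a polynomial safe set for every $\omega>0$.
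\end{lemma}

\begin{proof}
Write \eqref{eq:osc} as $v'=L(v,w)$ with $v=(y,\xi)$. Let $\cK=\cR_\nu\times\cE$ with $\nu>0$ small. Shifting $w$ in time shows that $\cR_\nu$ is controlled invariant for $y'=(M+\nu I)y+Gw$, $|w|\leq1$. So at each $y\in\cR_\nu$ one of these velocities lies in the tangent cone. Since $-y$ is interior to that cone, so is $My+Gw$. By the choice of $\cE$, each $v\in\cK$ therefore admits $|w|\leq1$ and $s>0$ with $v+sL(v,w)\in\intr\cK$.

By compactness of $\cK$ and convexity of its gauge, there is $\kappa>0$ such that, for all small $s>0$, the set
\[
\cC_s:=\{(v,w)\in\cK\times[-1,1]:\|v+sL(v,w)\|_\cK\leq1-\kappa s\}
\]
projects onto $\cK$. This set is convex and symmetric, and it contains $(1-O(s))(\cK\times[-1,1])$. Fix $\nu$ and $s$ so small that $\lambda\cB\subseteq\intr\cC_s$. As $\cC_s$ projects onto $\cK$,
\begin{equation}\label{eq:euler}
\min_{w^+}\|(v+sL(v,w),w^+)\|_{\cC_s}\leq(1-\kappa s)\|(v,w)\|_{\cC_s}.
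\end{equation}
Every sufficiently close norm satisfies \eqref{eq:euler} with some factor less than one. Approximating $\cC_s$ by a polytope, and then a maximum by a sum of high powers, gives such a norm of the form $p^{1/2l}$, where $p$ is a sum of $2l$-th powers of linear forms. We can arrange that $\cC:=\{p\leq1\}$ lies between $\lambda\cB$ and $\cC_s$.

Suppose that $L_gp=0$, that is $\partial_wp=0$, at some $(v,w)\neq0$. For the minimizing $w^+$, convexity gives
\[
s\,\partial_vp\cdot L(v,w)\leq p(v+sL(v,w),w^+)-p(v,w)<0 .
\]
Hence $L_fp=\omega\,\partial_vp\cdot L<0$ there, and $1-p$ is a concave CBF.
\end{proof}

The next lemma is the energy argument of the motivating example. Its proof uses a Chetaev function with an averaging correction \cite{khalil}.

\begin{lemma}\label{lem:trap}
Let $\vartheta\in(1/3,1)$ and $0<c<\frac{3\vartheta-1}{1+\vartheta}$, so that
\[
\mu:=\tfrac{1-\vartheta}{2}+\tfrac{1+\vartheta}{2}c<\vartheta .
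\]
Let $\cZ:=\{(y,\xi,w)\in\cB:r\geq\mu,\ |\cos\phi|\geq c\}$. The following holds for all small $\eps$. Suppose that a trajectory in $\cB$ starts with $r>\vartheta$ and $\xi\in\frac14\cE$, and that
\begin{equation}\label{eq:wrong}
w'\cos\phi\leq0\quad\text{at almost all times spent in }\cZ\cap\vartheta\cB .
\end{equation}
Then $r>\mu$ at all times. For fixed $\eps$, this remains true if a sufficiently small bounded disturbance is added to \eqref{eq:osc}.
\end{lemma}

\begin{proof}
The state $\xi$ stays in $\frac14\cE\subseteq\vartheta\cE$. For $r\geq\mu$ we have
\[
r'=\eps\big(r-\tfrac\pi2w\sin\phi\big),\qquad\phi'=1+O(\eps).
\]
Define
\begin{align*}
S(w)&=\tfrac{1+\vartheta}{2}\max\{-1,\min\{1,w/\vartheta\}\},\\
\psi(\phi)&=\sign(\cos\phi)\max\{|\cos\phi|-c,0\},\\
\Gamma(\phi)&=\tfrac\pi2|\sin\phi|\cdot
\begin{cases}\frac{1-\vartheta}{2}&\text{if }|\cos\phi|>c,\\ 1&\text{if }|\cos\phi|\leq c.\end{cases}
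\end{align*}
The mean of $\Gamma$ is $\mu$, so $\Gamma-\mu$ has a periodic antiderivative $\chi$. The derivative $d\psi/d\phi$ equals $-\sin\phi$ where $|\cos\phi|>c$ and vanishes where $|\cos\phi|<c$. Moreover, $|w-S(w)|\leq\frac{1-\vartheta}{2}$ for $|w|\leq1$. Together these facts give
\begin{equation}\label{eq:major}
\frac\pi2\Big(w\sin\phi+S(w)\frac{d\psi}{d\phi}\Big)\leq\Gamma(\phi).
\end{equation}

Let $r_0=(\mu+\vartheta)/2$ and consider the locally Lipschitz function
\[
V:=r+\eps\big(\chi(\phi)-\tfrac\pi2S(w)\psi(\phi)\big),\qquad r>0 .
\]
For small $\eps$, the annulus $|r-r_0|\leq(\vartheta-\mu)/4$ lies in $\vartheta\cR$. While $y$ is in this annulus, $\psi(\phi)\,(S(w))'\leq0$ almost everywhere. Indeed, $(S(w))'$ vanishes at almost all times with $|w|\geq\vartheta$, and $\psi$ vanishes if $|\cos\phi|\leq c$. At all remaining times the state is in $\cZ\cap\vartheta\cB$, so \eqref{eq:wrong} applies. Using \eqref{eq:major}, we obtain
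\[
V'\geq\eps(r-\mu)-O(\eps^2)\geq\eps(\vartheta-\mu)/8
\]
at almost all such times, with constants that do not depend on the trajectory or on $\omega$.

Since $V=r+O(\eps)$, we have $V>r_0$ initially, and $y$ lies in the annulus whenever $V$ is near $r_0$. So $V$ never drops below $r_0$, and $r>\mu$. Finally, the estimate for $V'$ and the invariance of $\frac14\cE$ rest on strict inequalities with uniform margins. They persist under small disturbances of \eqref{eq:osc}.
\end{proof}

\begin{definition}
A class of trajectories is \emph{trapped} in $\cC$ if there are a nonempty open set $\cT\subseteq\cC$ and $\rho>0$ with the following property. Every trajectory in the class that starts in $\cT$ and stays in $\cC$ for all $t\geq0$ satisfies $\|x(t)\|_2\geq\rho$ for all $t\geq0$.
\end{definition}

We can now prove the main theorem. It places no restriction on the input outside $\theta\cC$.

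\begin{theorem}\label{thm:main}
Let $m=1$, $n\geq3$, and let $(A,B)$ be controllable.
\begin{itemize}
\item[(i)] For every nominal controller $k$ and every $\theta\in(1/3,1)$ there is a polynomial safe set $\cC$ such that the trajectories with $u=k(x)$ at almost all times spent in $\theta\cC$ are trapped in $\cC$. This remains true if a sufficiently small bounded disturbance is added to \eqref{eq:sys}.
\item[(ii)] For every convex CLF $W$ there are $\theta\in(0,1)$ and a polynomial safe set $\cC$ such that the trajectories with $\dot W\leq0$ at almost all times spent in $\theta\cC$ are trapped in $\cC$. If $n\geq4$, one can take $\theta=3/4$.
\end{itemize}
\end{theorem}

\begin{proof}
The first two cases below follow the same scheme. Given $0<c<\frac{3\theta-1}{1+\theta}$, choose $\vartheta\in(1/3,\theta)$ for which this inequality still holds. Take $\cC$ from Lemma~\ref{lem:set} with $\lambda=\vartheta/\theta$, so that $\vartheta\cB\subseteq\theta\cC$. Since $\lambda>\vartheta$, the open set
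\[
\cT=\{x\in\intr\cC:\ r>\vartheta,\ \xi\in\intr\tfrac14\cE\}
\]
is nonempty for small $\eps$. By Lemma~\ref{lem:trap}, it then suffices to verify \eqref{eq:wrong}.

\textbf{Case I:} part (i).
Take any such $c$, and take $\Lambda$ so large that $\beta+\arccos c<\pi/2$. By \eqref{eq:phase} we can fix a small $\eps$ such that, on $\cZ$, the variable $z$ is bounded away from zero and has the sign of $\cos\phi$. By \eqref{eq:slow}, Lemma~\ref{lem:sign} and continuity of $k$, there is $\kappa>0$ such that $k(x)\sign(\cos\phi)\leq-\kappa$ on $\cZ$ for all small $\omega$. The form $\ell$ in \eqref{eq:w} is bounded on $\cB$ independently of $\omega$. So we can fix $\omega$ such that $u=k(x)$ implies $w'\sign(\cos\phi)\leq-1$ on $\cZ$. This gives \eqref{eq:wrong}, also in the presence of a small disturbance.

\textbf{Case II:} part (ii) with $n\geq4$.
For $\theta=3/4$ we have $\frac{3\theta-1}{1+\theta}=\frac57>\frac1{\sqrt2}$. Take $c\in(\frac1{\sqrt2},\frac57)$, and choose $\Lambda$ such that $\beta=\pi/4$. Then $\arccos c<\pi/4$. By \eqref{eq:phase} we can fix a small $\eps$ such that, on $\cZ$, both $z$ and $z'$ are bounded away from zero and have the sign of $\cos\phi$. By \eqref{eq:slow} and Lemma~\ref{lem:sign}, the same holds for $\partial_1W$ and $\partial_nW$, uniformly for small $\omega$. Now
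\[
\dot W=\omega z'\,\partial_1W+O(\omega^2)+u\,\partial_nW .
\]
Hence, on $\cZ$, the inequality $\dot W\leq0$ forces $u\sign(\cos\phi)\leq-\kappa\omega$, with $\kappa>0$ independent of small $\omega$. By \eqref{eq:w}, this gives \eqref{eq:wrong} once $\omega$ is small enough.

\textbf{Case III:} part (ii) with $n=3$.
Here $z=y_1$. Take $\eps=1$, and let $z^*>0$ be the maximum of $y_1$ on $\cR$. By \eqref{eq:slow} and Lemma~\ref{lem:sign}, we can fix $\omega$ such that $\partial_3W>0$ on the compact set $\cB\cap\{z\geq z^*/2\}$. On this set, $\dot W\leq0$ implies $w'\leq\Omega$ for some constant $\Omega>0$.

We claim that there is $\vartheta\in(1/2,1)$ with the following property. If a trajectory stays in $\cB$, starts with $\|y\|_\cR>\vartheta$, and has $\dot W\leq0$ at almost all times spent in $\vartheta\cB$, then $\|y\|_\cR>1/2$ at all times.

Suppose not. After shifting time, we obtain $\vartheta_j\to1$, times $T_j$ and trajectories in $\cB$ with $\dot W\leq0$ on $\vartheta_j\cB$, such that
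\[
\|y^j(0)\|_\cR=\vartheta_j,\qquad\|y^j(T_j)\|_\cR=\tfrac12,
\]
and $\|y^j\|_\cR\leq\vartheta_j$ on $[0,T_j]$. Since $y^j$ is bounded and $-M$ is Hurwitz,
\[
y^j(\tau)=-\int_0^\infty e^{-Ms}Gw^j(\tau+s)\,ds .
\]
Along a subsequence, $w^j\to w^*$ in the weak-$*$ topology of $L^\infty$. Then $y^j\to y^*$ locally uniformly, where $y^*$ is given by the same formula.

As $y^*(0)\in\partial\cR$, the statement after \eqref{eq:support} gives $w^*(\tau)=\sign\sin(\phi_0+\tau)$ for some $\phi_0$. Consequently $y^*$ stays on $\partial\cR$, and so $T_j\to\infty$. Since $|w^j|\leq1=|w^*|$, the convergence of $w^j$ holds in $L^1_{loc}$, and almost everywhere along a further subsequence.

Pick $\tau_1>0$ with $\phi_0+\tau_1\in2\pi\mathbb{Z}$. At $\tau_1$ the function $w^*$ jumps from $-1$ to $1$, and $y_1^*(\tau_1)=z^*$. Choose $0<\tau_-<\tau_1<\tau_+$ such that $w^j(\tau_\pm)\to\pm1$, $\Omega(\tau_+-\tau_-)<1$, and $y_1^*>z^*/2$ on $[\tau_-,\tau_+]$. For large $j$, the function $w^j$ crosses $[-\frac12,\frac12]$ upwards during $[\tau_-,\tau_+]$. While it does so, the state is in $\vartheta_j\cB\cap\{z\geq z^*/2\}$, and hence $(w^j)'\leq\Omega$. This is impossible in the available time, which proves the claim.

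To conclude, put $\theta=\sqrt\vartheta$, take $\cC$ from Lemma~\ref{lem:set} with $\lambda=\theta$, and let $\cT=\{x\in\intr\cC:\|y\|_\cR>\vartheta\}$.
\end{proof}

\begin{remark}
In Cases I and II we have $\phi'=1+O(\eps)$ along the trapped trajectories. They oscillate forever and converge to no point. Removing or destabilizing undesired equilibria therefore does not repair this failure.
\end{remark}

\begin{corollary}\label{cor:qp}
Let $(A,B)$ be as in Theorem~\ref{thm:main}. For every nominal controller and every $\alpha_h$ there is a polynomial concave CBF for which \eqref{eq:qp} is feasible on $\cC$ and its closed-loop solutions are trapped in $\cC$. For every convex CLF $W$ there is a single concave CBF for which this happens for all $\alpha_h$ and all nominal controllers that do not increase $W$. Both statements hold for any weighting of the cost, provided $k(x)$ is returned whenever it is feasible.
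\end{corollary}

\begin{proof}
Take $\cC=\{p\leq1\}$ from Theorem~\ref{thm:main}(i) with $\theta=1/2$, and let $h=1-p^N$. As $N\to\infty$, we have $h\to1$ and $\nabla h\to0$ uniformly on $\theta\cC$. So, for large $N$, the input $k(x)$ satisfies the constraint on all of $\theta\cC$. For the second statement, take $\cC$ and $\theta$ from Theorem~\ref{thm:main}(ii) and use \eqref{eq:plateau}. On $\theta\cC$ the constraint then reads $0\geq-\alpha_h(1)$. In both cases $h$ is a nonincreasing function of the gauge, so feasibility follows from Proposition~\ref{prop:gauge}.
\end{proof}

We now return to general $n$ and $m$. The planar case of the next lemma is essentially due to Grammatico, Blanchini and Caiti \cite{sharing}. We include a proof for our setting.

\begin{lemma}\label{lem:share}
Let $m=n$ or $n\leq2$. For every convex CLF, every concave CBF and every $x\in\partial\cC$, some input gives both $\dot W<0$ and $\dot h>0$.
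\end{lemma}

\begin{proof}
By \eqref{eq:radial}, it suffices to make $\dot x$ a negative multiple of $x$. This settles the case $m=n$. Otherwise we may assume $n=2$ and $B=e_2$, so that $\dot x_1=e_1^\top Ax$. The same choice is then possible if $x_1\dot x_1<0$. In the remaining cases we show that $\partial_2W$ and $-\partial_2h$ are nonzero and have the same sign, so that an input of large modulus works. For $x_1=0$ this is \eqref{eq:radial}. After reflecting through the origin if necessary, we are left with $x_1>0$ and $\dot x_1\geq0$.

Let $V$ be $W$ or $-h$, and let $x^*$ maximize the first coordinate on $\cK=\{V\leq V(x)\}$. At any point of $\partial\cK$ where $\nabla V$ is a positive multiple of $e_1$, the CLF or CBF condition gives $\dot x_1<0$. Thus $e_1^\top Ax^*<0$ and, by \eqref{eq:radial}, $\partial_2V(x)\neq0$. The point $(x_1/x_1^*)x^*$ belongs to $\cK$ and has the form $x+se_2$, where $sA_{12}<0$. Convexity gives $s\,\partial_2V(x)\leq0$. So $\partial_2V(x)$ has the sign of $A_{12}$ for both choices of $V$.
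\end{proof}

\begin{theorem}\label{thm:formula}
\begin{itemize}
\item[(i)] A controllable single-input linear system has a local rule if and only if $n\leq2$.
\item[(ii)] For $1\leq m\leq n$, a universal formula for $(n,m)$ exists if and only if $m=n$ or $n\leq2$.
\end{itemize}
\end{theorem}

\begin{proof}
A universal formula yields a local rule for each controllable system, by fixing a quadratic CLF. It therefore suffices to treat three cases.

\textbf{Case I:} $m=n$ or $n\leq2$.
Call an input good for a data vector $\dd$ if it gives $\dot W<0$ and, in case $h=0$, also $\dot h>0$. The good inputs form a convex set, and a good input remains good for nearby data. Let $\cO$ be the open set of data with $W>0$ that admit a good input. As in \cite{artstein}, a partition of unity gives a smooth selection $\Phi_0$ of good inputs on $\cO$. By Lemma~\ref{lem:share}, $\dd(x)\in\cO$ for all $x\in\cC\setminus\{0\}$. Define
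\begin{equation}\label{eq:blend}
\Phi=(1-s)u_{son}+s\Phi_0,\qquad s=\max\{0,1-h/W\},
\end{equation}
and $\Phi=0$ if $W=0$. The resulting feedback equals $u_{son}$ near the origin. It gives $\dot W<0$ on $\cC\setminus\{0\}$ and $\dot h>0$ on $\partial\cC$. So $\Phi$ is a universal formula.

\textbf{Case II:} $m=1$ and $n\geq3$.
Suppose that a controllable system has a local rule. All positive sublevel sets of a quadratic CLF are safe sets. By \eqref{eq:plateau}, for each $x\in\R^n$ there is thus a concave CBF $h$ that equals $1$ near $x$. By locality, $k(x):=k_h(x)$ does not depend on the choice of such an $h$. Near each point, $k$ coincides with a safe stabilizer. Hence $k$ is continuous, it makes the origin asymptotically stable, and it produces no other equilibrium.

Apply Theorem~\ref{thm:main}(i) to this nominal controller with $\theta=1/2$, and let $h=h_{\cC,1/2}$. Then $k_h=k$ on $\frac12\cC$, so the solutions under $k_h$ are trapped. This is a contradiction.

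\textbf{Case III:} $2\leq m<n$.
For $c\in\R^m\setminus\{0\}$ consider
\[
\dot y=c^\top v,\qquad\dot v=u,\qquad\dot\xi=-\xi ,
\]
with $(y,v,\xi)\in\R\times\R^m\times\R^{n-m-1}$. The drift vanishes at $\bar x=(1,0,0)$. Let $b\in\R^m$ not be a nonpositive multiple of $c$. Then there is $\eta$ with $c^\top\eta>0$ and $b^\top\eta=1$. The matrix $P=bb^\top+I-\eta\eta^\top/\|\eta\|_2^2$ is positive definite, and $P\eta=b$. Put
\[
V_b=\tfrac12\big(y^2+(v+\eta y)^\top P(v+\eta y)+\|\xi\|_2^2\big).
\]
If $L_gV_b=0$, then $v=-\eta y$ and $L_fV_b=-c^\top\eta\,y^2-\|\xi\|_2^2$. So $V_b$ is a convex CLF, with $V_b(\bar x)=1$ and $L_gV_b(\bar x)=b^\top$.

For $\varpi\in\R^m$ with $\|\varpi\|_2\leq1$, let
\[
\dd_\varpi=(1,\ 0,\ e_1^\top,\ 1-\|\varpi\|_2^2,\ 0,\ \varpi^\top).
\]
Each $\dd_\varpi$ occurs as $\dd(\bar x)$. Indeed, since $m\geq2$, we can choose $c$ off the two rays spanned by $-e_1$ and $\varpi$. Take $W=V_{e_1}$. If $\varpi\neq0$, take $h=2-\|\varpi\|_2^2-V_{-\varpi}$. If $\varpi=0$, take $h=h_{\cC,1/2}$ with $\cC=\{W\leq4\}$.

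If $\Phi$ is a universal formula, then $\varpi\mapsto\Phi(\dd_\varpi)$ is continuous on the unit ball. On the unit sphere, safety requires $\varpi^\top\Phi(\dd_\varpi)\geq0$. By Brouwer's theorem, $\Phi(\dd_\varpi)=0$ for some $\varpi$. For the corresponding system, CLF and CBF, the point $\bar x\in\cC$ is a closed-loop equilibrium. This is a contradiction.
\end{proof}

\begin{remark}
In \eqref{eq:blend}, one may replace $s$ by any continuous function from $\cC$ to $[0,1]$ that vanishes on $\theta\cC$ and equals $1$ on $\partial\cC$. For $n\leq2$, Sontag's formula thus needs correcting only in an arbitrarily thin boundary layer. The condition $n\geq3$ is therefore necessary in both parts of Theorem~\ref{thm:main}.
\end{remark}

It remains to ask whether the factor $\theta$ in Theorem~\ref{thm:main}(ii) could be made arbitrarily small by increasing the dimension. For symmetric safe sets it cannot.

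\begin{theorem}\label{thm:fifth}
Let $(A,B)$ be controllable, with $n$ and $m$ arbitrary. Let $W$ be a convex CLF, let $\cC$ be a symmetric safe set, and let $0<\theta<1/5$. From every point of $\cC$ there is a trajectory that stays in $\cC$, converges to the origin, and has $\dot W\leq0$ at almost all times spent in $\theta\cC$.
\end{theorem}

\begin{proof}
Write $\|\cdot\|$ for the norm $\|\cdot\|_\cC$. Fix $\vartheta\in(\theta,1/5)$ and $\delta>0$ with $\vartheta-2\delta>\theta$ and $5\vartheta+2\delta<1$. The kernel of $[A+\nu I,\ B]$ has dimension $m$ for all $\nu\in\R$, so it varies continuously with $\nu$. Hence there is $\bar x$ with $A\bar x\in\im B$ and $\|\bar x\|=2\vartheta$. Moreover, arbitrarily close to $\pm\bar x$ there are points $x^\circ$ for which $e^{-\nu t}x^\circ$ is a trajectory for some $\nu>0$. We use three kinds of motion.

A \emph{decay} uses the feedback of Proposition~\ref{prop:gauge} and decreases the norm monotonically to zero.

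A \emph{kick} raises the norm to any prescribed value, with an arbitrarily small dip on the way. To see that this is possible, take $b\in\im B\setminus\{0\}$. By convexity, after replacing $b$ by $-b$ if necessary, $\|x+sb\|$ is nondecreasing for $s\geq0$. A large constant input follows any bounded part of this ray as closely as desired.

A \emph{ramp} $x^r$ goes from $0$ to $\bar x$ in some time $T$ and then rests there, with $\|x^r\|\leq2\vartheta+\delta$ throughout. To obtain it, take any trajectory $x^1$ from $0$ to $\bar x$ and concatenate $(j\bar x+x^1)/K$, $j=0,\dots,K-1$, with $K$ large.

If the initial state is in $\theta\cC$, apply Sontag's formula for $W$. We are done unless the state leaves $\theta\cC$, so we may assume that its norm lies in $(\theta,1]$. A decay or a kick brings the norm to $3\vartheta$ without entering $\theta\cC$. Reset the time to zero. Alternating kicks and decays gives a trajectory $x^c$ from the current state whose norm stays within $\delta$ of $3\vartheta$ on $[0,T]$. Finitely many steps suffice, because the duration of a decay from $3\vartheta+\delta$ to $3\vartheta$ is bounded below. After time $T$, continue $x^c$ by a decay.

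\textbf{Case I:} $\|x^c(t)+\bar x\|\geq\vartheta$ for all $t\geq T$.
Follow $x^c+x^r$. Its norm stays in $[\vartheta-2\delta,5\vartheta+2\delta]$, and it converges to $\bar x$.

\textbf{Case II:} $\|x^c(t_1)+\bar x\|<\vartheta$ for some $t_1\geq T$.
Then $\|x^c(t_1)\|>\vartheta$, and hence $\|x^c\|>\vartheta$ on $[0,t_1]$. Follow $x^c$ until $t_1$. Afterwards, follow the sum of $-\bar x$ and the decay from $x^c(t_1)+\bar x$. The norm of this sum stays in $(\vartheta,3\vartheta)$, and the sum converges to $-\bar x$.

In both cases we come arbitrarily close to $\bar x$ or $-\bar x$ within $\cC\setminus\theta\cC$. By controllability we can then reach a nearby point $x^\circ$ without leaving that set. Finally, follow $e^{-\nu t}x^\circ$, along which $W$ decreases by \eqref{eq:radial}.
\end{proof}

\section{Application to tumor dynamics}\label{sec:tumor}
With the parameter values used in \cite{source}, the tumor model is \eqref{eq:sys} with
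\[
f(x)=\begin{bmatrix}0.09\,x_1(10-x_1-0.9x_2)\\ x_2(0.9x_3-0.5x_1)\\ 0.09\,x_3(10-x_3-0.9x_2)\end{bmatrix}
\]
and $g(x)=-0.09\,x_1x_2\,e_1$. Here $x_1$ is the tumor population, and $x_2$ and $x_3$ are immune cell populations. The dormancy equilibrium is $x_e=\frac17(45,50,25)^\top$ with $u_e=-0.4$. Let $(A,B)$ be the linearization there. It is controllable, because $B$ is a nonzero multiple of $e_1$, $A_{31}=0$ and $A_{21}A_{32}\neq0$. We apply all definitions with $x_e$ in place of the origin. Sontag's controller is $u_e$ plus \eqref{eq:sontag}, evaluated with the drift $f+gu_e$.

\begin{corollary}
Fix a quadratic CLF of the linearization, a gain $\gamma>0$ and a function $\alpha_h$. Every neighborhood of $x_e$ contains the safe set of a polynomial concave CBF for the tumor model with the following properties. A safe stabilizer exists, and \eqref{eq:qp} is feasible on the safe set. Nevertheless, the solutions under \eqref{eq:qp}, with Sontag's controller as $k$, are trapped.
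\end{corollary}

\begin{proof}
Let $k_0$ be Sontag's feedback for $(A,B)$. Take $\cC=\{p\leq1\}$ from Theorem~\ref{thm:main}(i) for $k_0$ and $\theta=1/2$. For small $s>0$ put $\tilde x=(x-x_e)/s$ and $h=1-p(\tilde x)^N$.

Near $x_e$, the vector $g(x)$ is a positive multiple of $B$, and $f+gu_e=A(x-x_e)+O(\|x-x_e\|_2^2)$. Hence $\|x-x_e\|_\cC^2$ satisfies the CLF implication for the tumor model near $x_e$. For small $s$, it follows that $h$ is a concave CBF and that \eqref{eq:qp} is feasible.

The expression \eqref{eq:sontag} is smooth on its open domain. It is multiplied by $\rho$ when $(a,b)$ is replaced by $(\rho^2a,\rho b)$, $\rho>0$. So, for a CLF of $(A,B)$ that is homogeneous of degree two, Sontag's feedbacks for the model and for its linearization differ by $O(\|x-x_e\|_2^2)$. Applied to $\|x-x_e\|_\cC^2$, this shows continuity at $x_e$ and provides a safe stabilizer.

Every trajectory in the safe set satisfies
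\[
\dot{\tilde x}=A\tilde x+B\tilde u+O(s)
\]
for a suitable input $\tilde u$, with an error bound that does not depend on $u$. By the estimate above, we can take $\tilde u=k_0(\tilde x)$ whenever Sontag's controller is applied. As in Corollary~\ref{cor:qp}, there is an $N$, independent of small $s$, for which this controller satisfies the constraint whenever $\tilde x\in\frac12\cC$. The robustness statement in Theorem~\ref{thm:main}(i) completes the proof.
\end{proof}

These safe sets are narrow windows around dormancy. They differ from the positivity constraints simulated in \cite{source}, so there is no conflict with the results reported there. The corollary shows that convergence observed for one set of physiological constraints need not survive a tightening of those constraints, even if the tighter problem remains solvable from every safe state.

\section{Conclusions}
For linear systems with a convex CLF and a concave CBF, a universal formula that attracts the whole safe set exists exactly in the fully actuated case and in dimension at most two. For controllable single-input systems with three or more states, the obstruction does not depend on the form of the QP. On suitable convex safe sets, it applies to every mechanism that leaves a given controller, or the decrease of a given CLF, untouched away from the boundary. A design for such systems that works on all convex safe sets must therefore go beyond continuous static feedback based on local information about the barrier. Using the gauge of the safe set is one way to do so.

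We do not claim that the constants $1/3$, $3/4$ and $1/5$ are optimal, and Theorem~\ref{thm:fifth} provides trajectories rather than a feedback. For underactuated systems with several inputs we have excluded universal formulas only. Whether such systems admit local rules that use the model remains open.

\end{document}
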